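\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\V}{\mathcal V}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Forms}{\mathcal S}
\newcommand{\M}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\target}{\circledcirc}
\newcommand{\sink}{\otimes}

\title{How do we win in the limit without a clock?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an asynchronous graph game, a player who receives no signal cannot tell that time is passing. A behavioural strategy then repeats the same lottery at each step, and a general strategy draws this lottery at random. We ask when general strategies can win with probability arbitrarily close to one in a finite two-player arena.

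If neither player receives any signal, the problem is $\Sigma_2^{\mathrm p}$-complete, for reachability as well as for Muller conditions. When the answer is positive, the memory needed to lose with probability at most $\eps$ is either one state or $\Theta(1/\eps)$ states. If both players are told when the play returns to its initial vertex, and nothing else, the problem is undecidable for reachability. The value of these reachability games cannot even be approximated, although their values in behavioural and in mixed strategies can be computed exactly.
\end{abstract}

\bigskip
\noindent\textit{``And ever since that,'' the Hatter went on in a mournful tone, ``he won't do a thing I ask! It's always six o'clock now.''}

\hfill Alice's Adventures in Wonderland

\hfill Lewis Carroll

\section{Introduction}

A controller (Eve) facing a hostile environment (Adam) is often unable to meet its specification with probability one, and yet able to make the risk of failure as small as required. The \emph{limit-one problem} asks whether this is the case. It is decidable for regular specifications when the players see the current vertex~\cite{dAH00}. With imperfect information, it is undecidable already for one blind player~\cite{GO10}, whose value cannot be approximated either~\cite{MHC03}. These negative results rely on a clock: the blind player counts the steps, and so she can spell out a long word.

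Cristau, David, and Horn~\cite{CDH10} consider \emph{asynchronous} arenas, where there is no such clock. A strategy only learns something, and only updates its memory, when a signal arrives. They compare \emph{behavioural} strategies, which draw an action at each step, \emph{mixed} strategies, which draw a pure strategy, and \emph{general} strategies, which draw a behavioural strategy. Their ``D.U.I.\ game'' shows that these notions differ even when there are no signals at all.

In this paper, we ask what becomes of the limit-one problem for general strategies when the players have no clock and nothing useful to observe. There is then no word to spell. However, Eve chooses a measure on a continuum of lotteries, and Adam answers from another continuum, so it is not clear that finite certificates exist. We show that the answer turns on a single signal.
\begin{itemize}
\item In \emph{silent} arenas, where nobody receives any signal, the problem is $\Sigma_2^{\mathrm p}$-complete for Muller conditions. If general strategies win in the limit and behavioural ones do not, the least risk with $N$ memory states is $\Theta(1/N)$ (Theorem~\ref{thm:silent}). The value can also be approximated (Proposition~\ref{prop:approx}).
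\item In \emph{reset} arenas, the only signal tells both players that the game is starting over. No algorithm distinguishes the reachability games of value $1$ from those of value at most $\eps$, for any fixed $0<\eps<1$ (Theorem~\ref{thm:reset}). Yet their values in behavioural strategies, in mixed strategies, or with a given amount of memory are computable (Proposition~\ref{prop:rounds}).
\end{itemize}

Players who cannot distinguish successive moves are called absent-minded in game theory~\cite{PR97}, and mixtures of their behavioural strategies go back to Isbell~\cite{Isb57}. The complexity results of~\cite{GPS20,TZO24} concern behavioural strategies on finite trees. Payoffs are then polynomial, so winning in the limit is the same as winning almost surely. Cycles make the payoffs rational, and optimal strategies for rational payoffs may need infinite support~\cite{Gro57}. The results closest to our first theorem are those of Asadi, Chatterjee, Saona, and Shafiee on memoryless strategies of one partially informed player~\cite{ACSS25}, and of Brice, Henzinger, Montaseri, Shafiee, and Thejaswini on teams without shared randomness~\cite{BHM26}. Like them, we replace probabilities by orders of magnitude, and like the latter we compare spanning forests. They certify one memoryless strategy, or profile, for each risk level. We have to certify mixtures of unboundedly many, against an opponent who also chooses orders of magnitude.

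Section~\ref{sec:def} fixes the model. Section~\ref{sec:silent} deals with silent arenas and Section~\ref{sec:reset} with reset arenas. Section~\ref{sec:discussion} lists some remaining questions.

\section{Definitions}
\label{sec:def}

We specialise the framework of~\cite{CDH10} to the two classes of arenas that we need.

\subsubsection*{Notation}

The set of probability distributions on a finite set $S$ is written $\D(S)$. The \emph{height} of a linear form with integer coefficients is the largest absolute value of a coefficient. We use freely Tarski's theorem: a real number which is first-order definable from semi-algebraic data over $\mathbb Q$ is algebraic, and can be computed and compared exactly. For facts on linear inequalities, see~\cite{Sch86}.

\subsubsection*{Arenas and signals}

An \emph{arena} consists of a finite set $\V$ of vertices, an initial vertex $q_0$, finite sets of actions $\X$ for Eve and $\Y$ for Adam, and a transition function $\delta:\V\times\X\times\Y\to\D(\V)$ with rational values. At each step the players choose actions simultaneously, and a token moves according to $\delta$.

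The players observe only signals; in particular, they do not see their own actions. In a \emph{silent} arena there are no signals. In a \emph{reset} arena there is one signal, which both players receive exactly when the token is on $q_0$. A \emph{round} is the part of the play from a visit to $q_0$ until the next one, if any.

\subsubsection*{Strategies and memory}

We call the elements of $\D(\X)$ and $\D(\Y)$ \emph{lotteries}. A \emph{behavioural} strategy maps each sequence of signals to a lottery, from which a fresh action is drawn at every step until the next signal. It is \emph{pure} if these lotteries are Dirac distributions. A \emph{mixed} strategy is a probability measure on pure strategies, and a \emph{general} strategy is a probability measure on behavioural strategies.

A general strategy \emph{with $N$ memory states} attaches a lottery to each of $N$ states. Its initial state is random, and its state is updated, possibly at random, at each signal. In a silent arena, a behavioural strategy of Eve is thus a lottery $x$, a general strategy is a Borel probability measure $\mu$ on $\D(\X)$, and a strategy with $N$ memory states is a measure carried by at most $N$ points.

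\subsubsection*{Winning conditions and values}

A \emph{Muller condition} names the winner according to the set of vertices visited infinitely often. We suppose it given by a Boolean circuit, which covers parity conditions. In a \emph{reachability} game, Eve has to reach an absorbing target $\target$; this is a special case. We write $\sink$ for a losing sink.

A strategy of Eve \emph{ensures} $r$ if it wins with probability at least $r$ against every general strategy of Adam, or equivalently against every behavioural one. The \emph{value} $v$ is the supremum of what her general strategies ensure. We make no assumption of determinacy. The behavioural value, the mixed value, and the value $v_N$ with $N$ memory states are defined by restricting Eve accordingly. The \emph{limit-one problem} asks whether $v=1$.

\section{Games without signals}
\label{sec:silent}

Consider the silent reachability game of Figure~\ref{fig:echo}. Eve may $\mathtt{tick}$ or wait, and Adam may $\mathtt{call}$ or wait. Each blank vertex is a \emph{query}. The answer is ``yes'' if Adam calls, and ``no'' if he waits while Eve ticks. If both wait, the token stays where it is. Eve wins if two successive queries get the same answer.

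\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,q/.style={circle,draw,minimum size=6mm}]
\node[q] (s) at (0,0) {};
\node[q] (y) at (3,1.3) {};
\node[q] (n) at (3,-1.3) {};
\node (l) at (3,0) {\LARGE$\sink$};
\node (w) at (6,0) {\LARGE$\target$};
\draw[->] (-0.9,0)--(s);
\draw[->] (s)--node[above]{yes}(y);
\draw[->] (s)--node[below]{no}(n);
\draw[->] (y)--node[above]{yes}(w);
\draw[->] (n)--node[below]{no}(w);
\draw[->] (y)--node[right]{no}(l);
\draw[->] (n)--node[right]{yes}(l);
\end{tikzpicture}
\caption{The echo game}
\label{fig:echo}
\end{figure}

If Eve ticks with probability $s>0$ and Adam calls with probability $t$, a query returns ``yes'' with probability $t/(t+(1-t)s)$. Adam can make this equal to $\frac12$, and he can wait forever if $s=0$, so the behavioural value is $\frac12$. The mixed strategy which picks $s=1$ with probability $p$ and $s=0$ otherwise ensures $\min(p,1-p/2)$, so the mixed value is $\frac23$.

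A general strategy can hide the order of magnitude of $s$. Take $K>1$, and let $s=K^{-2i}$ with $i$ uniform in $\{1,\dots,N\}$. If $t\notin(s/K,Ks)$, one of the two answers has probability at least $1-1/K$. These $N$ intervals are disjoint, so Eve loses with probability at most $1/N+2/K$. Hence $v=1$. The following theorem shows that the rate $1/N$ is no accident.

\begin{theorem}
\label{thm:silent}
For Muller games on silent arenas:
\begin{enumerate}
\item if $v=1$, then $(1-v_1)/N\le 1-v_N\le R/N$ for all $N\geq1$, where $R=(|\V||\X||\Y|)^{|\V|}$;
\item the limit-one problem is $\Sigma_2^{\mathrm p}$-complete, and it is already hard for reachability games with deterministic transitions.
\end{enumerate}
\end{theorem}

The proof takes up the next three subsections. We put $n=|\V|$ and $k=|\Y|$.

\subsection{Traps and memory bounds}

Fix lotteries $x,y$ with supports $A\subseteq\X$ and $B\subseteq\Y$. The play is a Markov chain. Its \emph{edges} are the tuples $(q,a,b,q')$ with $a\in A$, $b\in B$, and $\delta(q,a,b)(q')>0$. A vertex is \emph{recurrent} if it lies in a bottom strongly connected component. Almost surely, the vertices visited infinitely often form such a component.

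A \emph{forest} selects one outgoing edge at each non-recurrent vertex, without creating a cycle. It is \emph{losing} if its path from $q_0$ ends in a bottom component which is losing for Eve. These notions depend only on $A$ and $B$, and there are at most $R$ forests. The forest formula for exit probabilities~\cite[Chapter~6, \S3]{FW98} states that Eve loses with probability
\begin{equation}
\label{eq:forest}
L(x,y)=\frac{\sum_{F\text{ losing}}w_F}{\sum_F w_F},
\qquad\text{where}\quad
w_F=\prod_{(q,a,b,q')\in F}x(a)\,y(b)\,\delta(q,a,b)(q').
\end{equation}

For $\xi\in\R^A$, let $x_\xi$ be the lottery with support $A$ which is proportional to $(2^{\xi(a)})_{a\in A}$. Define $y_\zeta$ likewise for $\zeta\in\R^B$. The \emph{score} of a forest at $(\xi,\zeta)$ is the sum of $\xi(a)+\zeta(b)$ over its edges. Let $\Delta_B(\xi,\zeta)\in[0,\infty]$ be the best score of a forest minus the best score of a losing forest. It is positively homogeneous in $(\xi,\zeta)$. All forests have the same number of edges, so the normalising factors cancel in~\eqref{eq:forest}. Thus, for a constant $\Gamma$ depending only on the arena,
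\begin{equation}
\label{eq:orders}
\Gamma^{-1}\,2^{-\Delta_B(\xi,\zeta)}\le L(x_\xi,y_\zeta)\le\Gamma\,2^{-\Delta_B(\xi,\zeta)}.
\end{equation}

\begin{definition}
Fix a support $A$ for Eve, and let $H=n(k+1)(nk)^k$.
\begin{itemize}
\item A \emph{trap} consists of a support $B$, a losing forest $F$, and a vector $\zeta\in\R^B$. It \emph{catches} $\xi\in\R^A$ if $F$ has the best score among all forests at $(\xi,\zeta)$. A pair $(\xi,\xi')$ is \emph{separated} if no trap catches both vectors.
\item The \emph{type} of $(\xi,\xi')$ is the map $T$ which sends each integer form $f(\xi,\xi')=\alpha_f(\xi)+\beta_f(\xi')$ of height at most $H$ to its sign in $\{-1,0,1\}$.
\item A \emph{$T$-chain} is a sequence $\xi_1,\dots,\xi_N$ in which $(\xi_i,\xi_j)$ has type $T$ for all $i<j$. The type $T$ is \emph{unbounded} if there are $T$-chains of every length.
\end{itemize}
\end{definition}

\begin{lemma}
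\label{lem:farkas}
Whether a pair is separated depends only on its type. Moreover, if $(\xi,\xi')$ is separated, there is $\eta>0$ such that, for all $B$ and $\zeta$, no losing forest is within $\eta$ of the best score at both $(\xi,\zeta)$ and $(\xi',\zeta)$.
\end{lemma}

\begin{proof}
Fix $B$ and $F$. The trap $(B,F,\zeta)$ catches both vectors if and only if $\zeta$ satisfies a system $Q\zeta\le u(\xi,\xi')$. Here $Q$ is an integer matrix with entries in $[-n,n]$ and at most $k$ columns, and the entries of $u$ are integer forms of height at most $n$. By Farkas' lemma, the system is infeasible exactly when $z^{\mathsf T}u(\xi,\xi')<0$ for some extreme ray $z$ of the cone $\{z\ge0: z^{\mathsf T}Q=0\}$. Such a ray has at most $k+1$ non-zero entries, which by Cramer's rule can be taken to be integers bounded by $(nk)^k$. So $z^{\mathsf T}u$ has height at most $H$, which proves the first claim. The strict inequality survives if a small $\eta$ is added to each entry of $u$. As there are finitely many pairs $(B,F)$, this proves the second.
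\end{proof}

We may therefore speak of separated types. They reduce our question about measures to a question about pairs of points.

\begin{lemma}
\label{lem:types}
If $v=1$, then some support $A$ has an unbounded separated type. Conversely, if there is such a type, then $1-v_N\le R/N$ for all $N$, and so $v=1$.
\end{lemma}

\begin{proof}
Suppose that $v=1$. A general strategy gives mass at least $2^{-|\X|}$ to the lotteries of some support, and conditioning on this support multiplies the risk by at most $2^{|\X|}$. So there is one support $A$ on which arbitrarily small risks are achieved. By~\eqref{eq:orders}, if $(B,F,\zeta)$ catches $\xi$, then $L(x_\xi,y_\zeta)\ge\Gamma^{-1}$. Taking logarithms of lotteries, we obtain for every $\eps>0$ a probability measure on $\R^A$ such that each trap catches a set of measure at most $\eps$.

Say that $\xi$ is \emph{between} $\xi'$ and $\xi''$ if $\alpha(\xi)$ lies in the closed interval with endpoints $\alpha(\xi')$ and $\alpha(\xi'')$, for every integer form $\alpha$ of height at most $H$. The set caught by a trap is defined by inequalities $\alpha(\xi)\geq\text{constant}$ with $\alpha$ of height at most $n$. So a trap which catches two vectors catches everything between them.

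Let $N\ge3$. By Ramsey's theorem, there is $M$ such that every sequence of $M$ vectors has a subsequence of length $N$ which is a $T$-chain for some $T$. Take $\eps<M^{-3}$, and draw $\xi_1,\dots,\xi_M$ independently from the corresponding measure. For $i<j<l$, consider the event that $(\xi_i,\xi_l)$ is not separated and $\xi_j$ is between $\xi_i$ and $\xi_l$. Conditioning on $\xi_i$ and $\xi_l$ shows that it has probability at most $\eps$. Fix an outcome where none of these events occurs, and extract a $T$-chain of length $N$.

The type records the signs of the forms $\alpha(\xi')-\alpha(\xi)$, so each $\alpha$ is monotone along the chain. The second vector is thus between the first and the third, which must be separated. We have found a separated type with a chain of length $N$. As there are finitely many types, one of them serves for all $N$.

Conversely, let $\xi_1,\dots,\xi_N$ be a chain of a separated type, and choose $\eta$ as in Lemma~\ref{lem:farkas} for all its pairs. For $\lambda>0$, let Eve play $x_{\lambda\xi_i}$ with $i$ uniform. Any lottery of Adam, of support $B$, can be written $y_{\lambda\zeta}$. Each losing forest is within $\eta$ of the best score at $(\xi_i,\zeta)$ for at most one $i$. Hence $\Delta_B(\xi_i,\zeta)>\eta$ for all but at most $R$ indices. By~\eqref{eq:orders}, Eve loses with probability at most $R/N+\Gamma2^{-\lambda\eta}$, whatever Adam does. Let $\lambda$ tend to infinity.
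\end{proof}

This gives the upper bound in Theorem~\ref{thm:silent}(1). For the lower bound, a strategy with $N$ memory states plays some lottery $x$ with probability at least $1/N$, and $\sup_yL(x,y)\ge1-v_1$.

\subsection{Ladders}

It remains to recognise the unbounded types. In the echo game, a single order of magnitude moved along the chain. In general several are needed, some rising, some falling, and some constant. Let $d=|A|$.

\begin{definition}
A \emph{rung} is a pair $(D,s)\in\R^A\times\{-1,0,1\}$. Its \emph{verdict} on a form $f$ is:
\begin{itemize}
\item if $s=0$, the sign of $\alpha_f(D)+\beta_f(D)$;
\item if $s=1$, the sign of $\beta_f(D)$, or that of $\alpha_f(D)$ in case $\beta_f(D)=0$;
\item if $s=-1$, the sign of $\alpha_f(D)$, or that of $\beta_f(D)$ in case $\alpha_f(D)=0$.
\end{itemize}
A \emph{ladder} is a list of at most $2d$ rungs $(D_l,s_l)$ whose vectors have integer entries bounded in absolute value by $H'=(2dH)^d$. Its \emph{type} maps each form of height at most $H$ to its first non-zero verdict, or to $0$ if there is none.
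\end{definition}

Given a ladder and a length $N$, put $K=2dHH'+2$ and
\begin{equation}
\label{eq:ladder}
\xi_i=\sum_l K^{\,s_l i-3Nl}\,D_l\qquad(1\le i\le N).
\end{equation}
For $i<j$, the number $f(\xi_i,\xi_j)$ is a Laurent polynomial in $K$, in which different rungs contribute different powers. Its coefficients are integers bounded by $K-2$, so it has the sign of its leading coefficient, which is the first non-zero verdict. Thus~\eqref{eq:ladder} is a chain of the type of the ladder, and this type is unbounded.

The next lemma is the converse. It is related to the work of Bukh and Matou\v{s}ek on homogeneous sequences of reals~\cite{BM14}, and to the analysis of infinite cliques in linear arithmetic by Bergstr\"a{\ss}er, Ganardi, Lin, and Zetzsche~\cite{BGLZ24}, from which we take the idea of sorting forms into bounded and divergent ones. Our hypothesis provides only finite chains, so we give a full proof.

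\begin{lemma}
\label{lem:ladder}
Every unbounded type is the type of a ladder.
\end{lemma}

\begin{proof}
Let $T$ be unbounded. The main step is the following claim.
\begin{quote}
\emph{Let $\Forms$ be a set of forms of height at most $H$ on which $T$ is not identically zero. There is a rung whose verdict on each $f\in\Forms$ is $0$ or $T(f)$, and is non-zero for some $f\in\Forms$.}
\end{quote}
Replacing forms by their opposites, assume that $T(f)\ge0$ on $\Forms$. Define a seminorm and a linear map by
\[
\|\xi\|=\max_{f\in\Forms}\max\bigl(|\alpha_f(\xi)|,|\beta_f(\xi)|\bigr),
\qquad g(\xi)=\bigl(f(\xi,\xi)\bigr)_{f\in\Forms}.
\]
Writing $|\cdot|$ for the maximum norm, we have $|g(\xi)|\le2\|\xi\|$. Given $C>0$, call a pair $i<j$ of a chain \emph{rising} if $\|\xi_j-\xi_i\|>C|g(\xi_i)|$. Otherwise, call it \emph{falling} if $\|\xi_j-\xi_i\|>C|g(\xi_j)|$, and \emph{flat} if neither inequality holds. By Ramsey's theorem, for each $C$ there are arbitrarily long $T$-chains whose pairs are all of one kind. So one of three cases occurs.

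\medskip\noindent\emph{Case 1: for some $C$, there are arbitrarily long flat chains.}
In such a chain $g(\xi_1)\ne0$. Otherwise $\|\xi_2-\xi_1\|=0$, and $f(\xi_1,\xi_2)=0$ for all $f\in\Forms$, contrary to the hypothesis. Rescale so that $|g(\xi_1)|=1$. Then $\|\xi_i-\xi_1\|\le C\min(1,|g(\xi_i)|)$, whence
\[
(1+2C)^{-1}\le|g(\xi_i)|\le1+2C .
\]
Balls of the seminorm are totally bounded. In longer and longer chains, we can therefore pick $i<j$ with $\|\xi_j-\xi_i\|\to0$, so that $f(\xi_i,\xi_j)-f(\xi_i,\xi_i)\to0$. The vectors $g(\xi_i)$ have a non-zero accumulation point. It is of the form $g(D)$, because the image of $g$ is closed. We get $f(D,D)\ge0$ on $\Forms$, with equality when $T(f)=0$. The rung $(D,0)$ is as required.

\medskip\noindent\emph{Case 2: for arbitrarily large $C$, there are arbitrarily long rising chains.}
Take rising chains of length $9^{|\Forms|}+2$, for a sequence of values $C\to\infty$. Rescale each so that $\min_{j>1}\|\xi_j-\xi_1\|=C$; then $|g(\xi_1)|\le1$. Translating a chain by a vector of $\ker g$ changes none of the numbers $f(\xi_i,\xi_j)$ with $f\in\Forms$. We may thus assume that $\xi_1$ stays bounded, and then $\|\xi_j\|\to\infty$ for each $j>1$.

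Pass to a subsequence along which each $\alpha_f(\xi_j)$ and each $\beta_f(\xi_j)$ tends to $-\infty$, to a finite limit, or to $+\infty$. By the pigeonhole principle, two indices $1<j<j'$ show the same one of these three behaviours for every $\alpha_f$ and $\beta_f$. Let $\Lambda$ be the set of those $\alpha_f$ and $\beta_f$ which stay bounded at $\xi_j$. There are bounded vectors which agree with $\xi_j$ on $\Lambda$. Subtracting them from $\xi_j$, we obtain for large $C$ a vector $D$ at which the forms of $\Lambda$ vanish, while the other $\alpha_f$ and $\beta_f$ have the sign of their infinite limit. Since $\|\xi_j\|\to\infty$, the rung $(D,1)$ has a non-zero verdict on some form of $\Forms$.

Let $f\in\Forms$. From $f(\xi_1,\xi_j)\ge0$, we see that $\beta_f(\xi_j)$ is bounded below, so $\beta_f(D)\ge0$. If $\beta_f(D)=0$, then $\beta_f(\xi_{j'})$ is bounded, and $f(\xi_j,\xi_{j'})\ge0$ gives $\alpha_f(D)\ge0$. So the verdict on $f$ is non-negative. When $T(f)=0$, the same argument applies to $-f$, and the verdict is $0$.

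\medskip\noindent\emph{Case 3: the same holds for falling chains.}
Reverse the chains and exchange $\alpha_f$ with $\beta_f$. Case~2 then yields a rung $(D,-1)$. This proves the claim.

\medskip
Now start with the set $\Forms$ of all forms of height at most $H$. As long as $T$ is not identically zero on $\Forms$, append the rung given by the claim, and keep in $\Forms$ only the forms with verdict $0$. Having verdict $0$ is a linear condition on $f$, so the span of $\Forms$ loses a dimension each time. The process ends after at most $2d$ rungs, and the resulting list has type $T$.

Finally, verdicts depend only on the signs at $D$ of integer forms of height at most $2H$. Write these sign conditions as constraints ``$=0$'', ``$\ge1$'', or ``$\le-1$'', take a basic solution, and clear its denominator. By Cramer's rule, this replaces $D$ by an integer vector with entries bounded by $d!\,(2H)^d\le H'$.
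\end{proof}

\subsection{Complexity}

\begin{proof}[Proof of Theorem~\ref{thm:silent}(2)]
By Lemmas~\ref{lem:farkas}, \ref{lem:types}, and~\ref{lem:ladder}, we have $v=1$ if and only if there are a support $A$ and a ladder for which the pair $(\xi_1,\xi_2)$ given by~\eqref{eq:ladder} with $N=2$ is separated. The ladder and this pair have polynomial size.

If the pair is not separated, it is caught by a trap $(B,F,\zeta)$ of polynomial size. Indeed, $\zeta$ is subject to a system of linear inequalities in at most $k$ variables, each of which has polynomial size. A trap can be checked in polynomial time, since a forest of best score is an optimal arborescence in the graph where the recurrent vertices are merged into a root~\cite{Edm67}. So separation is in coNP, and the limit-one problem is in $\Sigma_2^{\mathrm p}$.

For hardness, take a formula $\exists a_1\dots a_l\,\forall b_1\dots b_m\,\varphi$. Turn $\varphi$ into an acyclic branching program with at most $|\varphi|$ query nodes, and leaves $\target$ (true) and $\sink$ (false). This is our arena. Eve's actions are the literals $a_i,\neg a_i$ and $\mathtt{tick}$. Adam's actions are the $b_j$ and $\mathtt{wait}$. A query to $a_i$ lasts until Eve plays $a_i$ or $\neg a_i$, which gives the answer. A query to $b_j$ works as in the echo game: the answer is true if Adam plays $b_j$, and false if he does not while Eve ticks.

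Suppose that the formula holds. Eve ticks with probability $s=K^{-2i}$, where $i$ is uniform in $\{1,\dots,N\}$ and $K>1$, and spreads the remaining probability evenly over the literals of a witnessing assignment. Fix a lottery $y$. For all but at most $m$ values of $i$, no $y(b_j)$ lies in $(s/K,Ks)$. For each of these values, there is an assignment of the $b_j$ with which every query agrees with probability at least $1-1/K$. Eve thus loses with probability at most $m/N+|\varphi|/K$, and $v=1$.

Suppose that the formula fails. Adam draws an assignment of the $b_j$ uniformly, and plays uniformly among its true variables and $\mathtt{wait}$. Given a lottery $x$, make $a_i$ true when $x(a_i)\ge x(\neg a_i)$. With probability at least $2^{-m}$, the two assignments together falsify $\varphi$. Each query then agrees with them, or never ends, with probability at least $1/(m+2)$. Hence $v\le1-2^{-m}(m+2)^{-|\varphi|}$.
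\end{proof}

For comparison with the next section, we record that values below one can be approximated. This is the usual sampling argument~\cite{LY94}, with Vapnik--Chervonenkis theory in place of a union bound.

\begin{proposition}
\label{prop:approx}
The value of a Muller game on a silent arena can be computed to any given precision.
\end{proposition}

\begin{proof}
By~\eqref{eq:forest}, the sets $S_y=\{(x,t)\in\D(\X)\times[0,1]: t<L(x,y)\}$ form a semi-algebraic family, so their VC dimension has a computable bound $d_0\geq 1$~\cite{GJ95}. For such a family, and $N$ independent samples from any distribution, the expected supremum of the difference between empirical frequency and probability is at most $c_0\sqrt{d_0/N}$, with $c_0$ an absolute constant~\cite{DL01}. Sample $(x_i,t_i)$ from the product of a strategy $\mu$ with the uniform measure, and average over the $t_i$. This yields $x_1,\dots,x_N$ such that
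\[
\frac1N\sum_iL(x_i,y)\le\int L(x,y)\,d\mu(x)+c_0\sqrt{d_0/N}\qquad\text{for all }y .
\]
Thus $v_N\le v\le v_N+c_0\sqrt{d_0/N}$, and $v_N$ is computable by Tarski's theorem.
\end{proof}

\section{Games with one signal}
\label{sec:reset}

We turn to reachability games on reset arenas. In a round played with lotteries $x$ and $y$, let $W(x,y)$ be the probability of reaching the target, and $L(x,y)$ the probability of neither reaching it nor returning to $q_0$. Both functions are semi-algebraic, by~\eqref{eq:forest} applied to one round. We extend them to measures $\mu$ on $\D(\X)$ by integration, and put
\[
\rho(\mu)=\inf_{y\in\D(\Y)}\frac{W(\mu,y)}{W(\mu,y)+L(\mu,y)},\qquad\text{with } 0/0=0 .
\]
Eve has no use for the past in such a game. The signal only gives her an occasion to draw a new lottery.

\begin{proposition}
\label{prop:rounds}
In a reachability game on a reset arena, $v=\sup_\mu\rho(\mu)$. The values $v_N$, the behavioural value, and the mixed value are algebraic numbers which can be computed exactly.
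\end{proposition}

\begin{proof}
Drawing a lottery from $\mu$ independently in each round ensures $\rho(\mu)$. To see this, suppose that $\rho(\mu)>0$. The function $W(\mu,\cdot)$ is positive, and it is lower semi-continuous as an increasing limit of polynomials. So it has a positive minimum, and almost surely some round is won or lost. The inequality $W\ge\rho(\mu)(W+L)$ holds in each round, and it remains to sum over the rounds.

Conversely, fix a general strategy and a number $r>\sup_\mu\rho(\mu)$. Adam chooses $y_1,y_2,\dots$ inductively. Let $\mu_i$ be the law of Eve's lottery in round $i$, given that this round is reached. It depends only on her strategy and on $y_1,\dots,y_{i-1}$. He takes $y_i$ such that $W(\mu_i,y_i)\le r\,(W+L)(\mu_i,y_i)$. Summing again, Eve wins with probability at most $r$.

If her strategy has $N$ memory states, each $\mu_i$ is carried by at most $N$ points. If it is behavioural, each $\mu_i$ is carried by one point. If it is mixed, each $\mu_i$ is carried by the Dirac lotteries. In each case, independent draws from such a measure give a strategy of the same class. The value of the class is therefore the supremum of $\rho$ over these measures, and Tarski's theorem applies.
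\end{proof}

It follows that $v$ itself is computable if Adam has only one action, since then $v=v_1$. It is also computable if each round is won, lost in a sink, or restarted within a bounded number of steps. Then $W$ and $L$ are polynomials, and Carath\'eodory's theorem bounds the support of $\mu$. With two players and silent cycles, this breaks down.

Fix a two-counter machine $\M$ for which it is undecidable whether it halts from the counter values $(n,0)$, given $n$~\cite{Min67}.

\begin{theorem}
\label{thm:reset}
Given $n\in\N$ and a rational $0<\eps<1$, one can construct a reachability game on a reset arena such that:
\begin{enumerate}
\item if $\M$ halts from $(n,0)$, then $v_N=1$ for some $N$;
\item otherwise, $v\le\eps$.
\end{enumerate}
The sets of actions do not depend on $n$ or $\eps$. Each round ends almost surely in $\target$, $\sink$, or $q_0$, and the functions $W$ and $L$ are continuous.
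\end{theorem}

\begin{corollary}
For reachability games on reset arenas, the limit-one problem is undecidable, and the value cannot be approximated within any constant smaller than $\frac12$. No computable function of the arena bounds the memory needed to ensure $\frac12$ in the games of value $1$.
\end{corollary}

The last claim holds because such a bound $N$ would let us distinguish the two cases, for $\eps=\frac14$, by computing $v_N$.

The idea of the construction is as follows. Eve's lottery describes one step of a computation, and Adam's describes one configuration. She may win the round if he names the source of her step, and she may lose it if he names its destination. To keep the odds in her favour, she must give each step much more weight than the previous one. This cannot go on forever. However, a step which restarts the machine after it has halted is made less dangerous, and this lets her close the cycle.

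The difficulty is that an arena compares lotteries only approximately, so Eve can cheat a little at each step. We first build a simulation in which cheating costs more than restarting earns.

\subsection{A simulation which tolerates drift}

Let $P$ be the set of control states of $\M$. An instruction $\theta$ leads from a state $p_\theta$ to a state $p'_\theta$. It increments a counter, decrements a positive counter, or checks that a counter is zero. No instruction leaves the halting state. We add an instruction $\mathtt{restart}$ from the halting state to the initial state, and call $\Theta$ the resulting set.

We work with vectors $c=(u,e,z_1,z_2)\in\R_{\ge0}^4$. As is usual for hybrid systems~\cite{HKPV98}, $z_j=2^{-i}u$ means that counter $j$ holds $i$. The coordinate $e$ doubles at each instruction of $\M$, and so keeps track of how much errors may have grown. A vector is \emph{legal} if $e,z_1,z_2\le u$.

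\begin{definition}
A \emph{step} of $\theta$ is a pair $(c,c')$ of legal vectors with $u'=u$, such that:
\begin{itemize}
\item if $\theta$ is an instruction of $\M$ on counter $j$, then $e'=2e$ and $z'_{3-j}=z_{3-j}$; moreover, $z'_j=z_j/2$ for an increment, $z'_j=2z_j$ for a decrement, and $z'_j=z_j=u$ for a zero test;
\item if $\theta=\mathtt{restart}$, then $z'_1=2^{-n}u$ and $z'_2=u$.
\end{itemize}
The \emph{gain} of the step is $e'$ for a restart, and $0$ otherwise.
\end{definition}

The next lemma builds a potential as a supremum over paths, in the way sub-actions are built in ergodic optimisation~\cite{Jen19}.

\begin{lemma}
\label{lem:potential}
If $\M$ does not halt from $(n,0)$, there is a function $\Psi:P\times\R_{\ge0}^4\to\R$ such that:
\begin{enumerate}
\item $|c|_\infty\le\Psi(p,c)\le2|c|_\infty$;
\item $|\Psi(p,c)-\Psi(p,\tilde c)|\le18\,|c-\tilde c|_\infty$;
\item $\Psi(p_\theta,c)\ge\gamma+\Psi(p'_\theta,c')$ for every step $(c,c')$ of $\theta$ with gain $\gamma$.
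\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{pseudo-run} from $(p,c)$ is a finite, possibly empty, sequence of steps $(c_t,c'_t)_{t\geq 1}$ whose instructions form a path from $p$ in the control graph. Its \emph{drift} is $J=\sum_t|c_t-c'_{t-1}|_\infty$, where $c'_0=c$. We claim that its total gain is at most $|c|_\infty+17J$.

Steps preserve $u$, so the last restart gains at most $|c|_\infty+J$. Consider any other restart. Let $(u,e,2^{-n}u,u)$ be its destination, and $J'$ the drift between it and the next restart. It suffices to show that $e\le16J'$.

Suppose instead that $16J'<e$, so that $u>0$ and $J'<u/16$. Number the steps between the two restarts $t=0,1,\dots$, and let $(u_t,e_t,z_{1,t},z_{2,t})$ be the source of step $t$. Let $(n_{1,t},n_{2,t})\in\mathbb Z^2$ be obtained from $(n,0)$ by the increments and decrements of the steps before $t$. A step at most doubles an error, so
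\[
|u_t-u|\le J',\qquad |e_t-2^te|\le2^tJ',\qquad |z_{j,t}-2^{-n_{j,t}}u|\le2^tJ'.
\]
By legality, $15\cdot2^tJ'\le2^t(e-J')\le e_t\le u_t\le\frac{17}{16}u$, and so $2^tJ'\le u/8$.

If step $t$ tests counter $j$ for zero, then $z_{j,t}=u_t$. This gives $2^{-n_{j,t}}\ge\frac{13}{16}$, that is, $n_{j,t}\le0$. If it decrements counter $j$, then $z_{j,t}\le u_t/2$. This gives $2^{-n_{j,t}}\le\frac{21}{32}$, that is, $n_{j,t}\ge1$. So the counters stay non-negative and all the tests are correct. The instructions between the two restarts form a halting run of $\M$ from $(n,0)$, a contradiction. The claim follows.

Let $\Phi(p,c)$ be the supremum, over the pseudo-runs from $(p,c)$, of the total gain minus $17J$. Then $0\le\Phi(p,c)\le|c|_\infty$. Only the first term of the drift depends on $c$, so $\Phi$ is $17$-Lipschitz. Prefixing a step to a pseudo-run shows that $\Phi$ satisfies~(3). Since $|c|_\infty=u=|c'|_\infty$ for every step, we can take $\Psi(p,c)=\Phi(p,c)+|c|_\infty$.
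\end{proof}

\subsection{The arena}

The steps of $\theta$ with $u=1$ are parametrised by a box of dimension at most four, with rational vertices. So the steps of $\theta$ form a cone generated by $16$ vectors of $\N^8$, not necessarily distinct. We obtain a linear map $\xi\mapsto(c_\theta,c'_\theta)$, with coefficients in $\N$, from $\R_{\ge0}^{16}$ onto the steps of $\theta$. Let $\gamma_\theta$ be the gain of this step.

The sets of actions are $\X=\Theta\times\{0,1\}^{16}$ and $\Y=P\times\{0,1\}^4$. For lotteries $x$ and $y$, we write $x(\theta)$ and $y(p)$ for the marginals of the first components, and $x_i$ and $y_j$ for the probabilities that the corresponding bits equal $1$. When all the $x_i$ are positive, we put $\xi_i=-\log_2x_i$. Then $x$ determines a step of each instruction. For each coordinate $a$ of this step, and for $a=\gamma_\theta$, the number $2^{-a}$ is a fixed monomial in the $x_i$.

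We use three gadgets, of the kind that turns unknown coins into rational functions of their biases~\cite{MP05}.
\begin{description}
\item[Test.] To test a monomial, the arena reads one bit for each of its factors, at successive steps. The test succeeds if they all equal $1$. Its probability of success is the value of the monomial.
\item[Race.] In a race between a monomial $m>0$ and $y_j$, a fair coin decides which of the two is tested, and this is repeated until a test succeeds. The race ends almost surely, and $m$ wins it with probability $m/(m+y_j)$.
\item[Match.] To match a vector $c$, with coordinates $c^1,\dots,c^4$, the arena runs $40$ races between $2^{-c^j}$ and $y_j$, for each $j$. The former must win the first $20$ and the latter the last $20$. This has probability
\[
\kappa(c,y)=\prod_{j=1}^4\left(\frac{2^{-c^j}y_j}{(2^{-c^j}+y_j)^2}\right)^{20}.
\]
\end{description}
If $y_j=2^{-w^j}$, the $j$-th fraction equals $1/(2^{c^j-w^j}+2+2^{w^j-c^j})$. Hence
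\begin{equation}
\label{eq:kernel}
2^{-160-20|c-w|_1}\le\kappa(c,y)\le2^{-20|c-w|_1}.
\end{equation}

Let $\eta=2^{-222}\eps/|P|$. In a round, the arena records the components $\theta$ and $p$ of the first two actions, and tests $m(x)=x_1\cdots x_{16}$. Then:
\begin{itemize}
\item with probability $\eta$, it checks that $p=p_\theta$, matches $c_\theta$, and goes to $\target$;
\item with probability $\eta$, it tests $2^{-2|c_\theta|_1}$ and goes to $\target$;
\item with probability $\frac12$, it checks that $p=p'_\theta$, matches $c'_\theta$, tests $2^{-\gamma_\theta}$, and goes to $\sink$.
\end{itemize}
With the remaining probability, or when one of the listed checks, tests, or matches fails, the token returns to $q_0$. So does it when the test of $m(x)$ fails. The repetitions inside a race do not pass through $q_0$, so the players do not notice them. The second branch is there to prevent Adam from stalling.

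This describes a finite arena. If $m(x)=0$, the round restarts before any race, and $W=L=0$. Otherwise all the races end, and
\begin{align}
W(x,y)&=\eta\,m(x)\sum_\theta x(\theta)\Bigl(y(p_\theta)\,\kappa(c_\theta,y)+2^{-2|c_\theta|_1}\Bigr),\label{eq:W}\\
L(x,y)&=\tfrac12\,m(x)\sum_\theta x(\theta)\,y(p'_\theta)\,\kappa(c'_\theta,y)\,2^{-\gamma_\theta}.\label{eq:L}
\end{align}
These functions are continuous where $m(x)>0$, and they are bounded by $m(x)$. So they are continuous everywhere.

\begin{proof}[Proof of Theorem~\ref{thm:reset}]
Suppose that $\M$ halts after $N-1$ instructions. Append $\mathtt{restart}$, to get a cycle of instructions $\theta_0,\dots,\theta_{N-1}$. Let $(p_t,n_{1,t},n_{2,t})$ be the configuration before $\theta_t$. For $\lambda>0$, put $u=2^N\lambda$ and
\[
c_t=\bigl(u,\;2^t\lambda,\;2^{-n_{1,t}}u,\;2^{-n_{2,t}}u\bigr)\quad(0\le t<N),\qquad (p_N,c_N)=(p_0,c_0).
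\]
Then $(c_t,c_{t+1})$ is a step of $\theta_t$. Its gain is $\lambda$ for $t=N-1$, and $0$ otherwise. Choose a lottery $x^t$ with $x^t(\theta_t)=1$ and $m(x^t)>0$ which determines this step. Let $\mu$ give to $x^t$ the mass $a\,2^{\lambda t/N}/m(x^t)$, where $a>0$ is the normalising constant. For any $y$, put
\[
S(y)=a\sum_{t=0}^{N-1}2^{\lambda t/N}\,y(p_t)\,\kappa(c_t,y).
\]
By~\eqref{eq:W}, we have $W(\mu,y)>\eta\,S(y)$. Shifting the index in~\eqref{eq:L} gives $L(\mu,y)=\frac12\,2^{-\lambda/N}S(y)$; the restart provides the term $t=0$, because $2^{\lambda(N-1)/N}2^{-\lambda}=2^{-\lambda/N}$. Hence
\[
\rho(\mu)\ge\bigl(1+2^{-\lambda/N}/(2\eta)\bigr)^{-1}.
\]
This tends to $1$ as $\lambda\to\infty$, and $\mu$ is carried by $N$ points. So $v_N=1$.

Suppose now that $\M$ does not halt, and take $\Psi$ from Lemma~\ref{lem:potential}. For $(p,w)\in P\times\N^4$, let $y^{p,w}$ be a lottery with $y(p)=1$ and $y_j=2^{-w^j}$. Let $\nu$ give it the mass $2^{-\Psi(p,w)}$. The total mass of $\nu$ is positive, and at most $|P|\sum_w2^{-|w|_1/4}\le2^{11}|P|$.

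Fix a step $(c,c')$ of $\theta$, with gain $\gamma$. We integrate the corresponding terms of~\eqref{eq:W} and~\eqref{eq:L} against $\nu$. By~\eqref{eq:kernel} and properties (1) and~(2) of $\Psi$,
\begin{align*}
\int\Bigl(y(p_\theta)\kappa(c,y)+2^{-2|c|_1}\Bigr)d\nu(y)
&\le2^{-\Psi(p_\theta,c)}\Bigl(\sum_{w\in\N^4}2^{-2|c-w|_1}+2^{11}|P|\Bigr)\\
&\le2^{12}|P|\,2^{-\Psi(p_\theta,c)},
\end{align*}
as the sum over $w$ is at most $(8/3)^4$. In the other integral we keep a single point $(p'_\theta,w)$, with $|c'-w|_\infty\le\frac12$. At this point $\kappa\ge2^{-200}$ and $\Psi(p'_\theta,w)\le\Psi(p'_\theta,c')+9$. By property~(3),
\[
\int y(p'_\theta)\,\kappa(c',y)\,2^{-\gamma}\,d\nu(y)\ge2^{-209}\,2^{-\gamma-\Psi(p'_\theta,c')}\ge2^{-209}\,2^{-\Psi(p_\theta,c)}.
\]
Summing over $\theta$, we obtain for every lottery $x$
\[
\int W(x,y)\,d\nu(y)\le2^{222}|P|\,\eta\int L(x,y)\,d\nu(y)=\eps\int L(x,y)\,d\nu(y).
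\]
Integrate this against any measure $\mu$. Some $y$ must satisfy $W(\mu,y)\le\eps L(\mu,y)$, so $\rho(\mu)\le\eps$. By Proposition~\ref{prop:rounds}, $v\le\eps$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

Without signals, a general strategy wins in the limit by spreading its mass evenly over lotteries that Adam cannot catch together, and this has short certificates. With a reset signal, only the odds between winning and losing a round matter. Lotteries of very small mass become significant, and a measure can then hold a whole computation. In neither case does the memory record anything about the past: it holds a secret draw while the actions are being repeated.

Theorem~\ref{thm:reset} can also be read without reference to signals. If the lotteries are regarded as actions, our games are recursive games in the sense of Everett~\cite{Eve57}, with one non-absorbing state, simplices as action sets, and continuous semi-algebraic transitions. They belong to the definable games of Bolte, Gaubert, and Vigeral~\cite{BGV15}. The measure $\mu$ and the normalisation of $\nu$ are stationary strategies, and our inequalities hold round by round, whatever the players observe of earlier rounds. So the value of this class of games cannot be approximated either.

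Several questions remain. Our decision procedure requires both players to be silent, and we do not know whether the limit-one problem is decidable when Eve observes nothing and Adam observes everything. Our reduction uses a fixed but large number of actions, which leaves open the reset arenas with two actions per player. Finally, we have shown that no algorithm approximates all the values of reset games, but not that one such game has an uncomputable value.

\end{document}
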